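# The Exact Loss of a Time-Independent Actor on Planar Transition Pathways

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TP-DDPG algorithm of Guo, Gao, Zhang, Han and Duan searches for a most probable transition pathway of prescribed duration $T$ with an actor that sees the state but not the time. We ask how much Onsager–Machlup action this costs in the plane, and obtain two exact laws. First, as $T\to\infty$, the best action per unit time equals the least mean action of a Jordan curve that separates the initial state from the target. Under a nondegeneracy condition the remainder is bounded, so the loss is either bounded or linear in $T$. Next, we run an actor with Lipschitz constant $\Lambda$ for $N$ Euler steps. The loss persists for $\Lambda\ll\log N$ and disappears for $\Lambda\gg\log N$. When a nondegenerate optimal pathway crosses itself and $\log N\ll\Lambda\ll N$, the loss is asymptotic to an explicit multiple of $\Lambda^{-1}\log(N/\Lambda)$. Finally, we apply the results to three systems, including a bistable oscillator for which no fixed terminal penalty brings the optimal actor to the target at long horizons.

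## 1 Introduction

Noise can carry a dynamical system from one metastable state to another. For a prescribed transition time, the most probable pathway minimizes the Onsager–Machlup action [1], and finding it is a finite-horizon optimal control problem.

Guo et al. [2] attack this problem with the Terminal Prediction Deep Deterministic Policy Gradient (TP-DDPG) algorithm. Whereas Huré et al. [3] train a separate network for each time step, TP-DDPG uses one actor $A(s)$ throughout and predicts the terminal state by iterating it. The closed loop is therefore an Euler scheme for an autonomous equation. A solution of such an equation cannot cross itself, but a most probable pathway can. The error bound in [2] contains approximation terms for the actor class and leaves them unevaluated. We ask what the best actor in such a class actually achieves. The plane is the delicate case, since in higher dimensions a small perturbation removes all crossings.

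The qualitative obstruction is familiar. Pardo et al. [4] explain why an agent with a time limit should observe the remaining time. Dupont et al. [5] show that the absence of crossings limits neural ODEs, and note that discrete steps can jump across one another. Ott et al. [6] observe trained models exploiting such jumps, and find a critical step size experimentally. In contrast, we determine the size of the loss and the scale at which discretization removes it.

There is also a variational theory of long transition times. Du et al. [7] study Onsager–Machlup minimizers as $T\to\infty$, mainly for gradient drifts. Without constraints on the path, the growth rate of the action is given by Mañé's critical value [8]. Building on Taimanov [9], Asselle et al. [10] minimize the action over embedded closed multicurves on surfaces. We borrow from this line of work the resolution of a curve into disjoint Jordan curves and the use of Stokes' theorem to bound their circulation. Our competitor, however, is a single embedded arc with prescribed ends. This leads to a different critical value, which depends on the two ends.

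Our contributions are as follows. We know of no earlier determination of either asymptotic law.

- We prove that the long-run action of the best time-independent actor is the least mean action of a loop separating the two states (Theorem 4.4). We deduce consequences for terminal penalties and small noise.
- We prove that $\log N$ is the critical order of the actor's Lipschitz constant, and find the exact leading term of the loss above it (Theorem 4.10).
- We verify the hypotheses for a linear system, the Maier–Stein system and a bistable oscillator.

Section 2 sets up the variational problem and Section 3 describes the actors. Section 4 contains the main results, Section 5 the examples and Section 6 the conclusion. The lemmas are proved in the appendices.

## 2 Mathematical Setup

Consider the equation
$$dX(t)=b(X(t))\,dt+\varepsilon\,dB(t)$$
in $\mathbb R^2$, with smooth drift $b$ and $\varepsilon>0$. The state space $\mathcal X$ is bounded, open and convex, and $x_0\ne x_1$ are points of $\mathcal X$. Paths and loops are of class $H^1$ and lie in $\mathcal X$ unless stated otherwise. Only the values of $b$ on $\overline{\mathcal X}$ matter, so we take $b$ compactly supported.

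### 2.1 Onsager–Machlup Action Functional

The action of a path $z$ is
$$S(z)=\int L(z,\dot z)\,dt,\qquad L(x,v)=\frac{|v-b(x)|^2}{2\varepsilon^2}+\frac12\nabla\cdot b(x).$$
Expanding the square gives
$$S(z)=\frac{\|\dot z\|_2^2}{2\varepsilon^2}+\int W(z)\,dt-\Theta(z),\tag{1}$$
where
$$W=\frac{|b|^2}{2\varepsilon^2}+\frac12\nabla\cdot b,\qquad \Theta(z)=\frac1{\varepsilon^2}\int b(z)\cdot dz.$$
We write $W_*=\min_{\overline{\mathcal X}}W$. By Green's theorem, every piecewise $C^1$ Jordan curve $\Gamma$ satisfies
$$|\Theta(\Gamma)|\le\Phi:=\varepsilon^{-2}\int_{\mathbb R^2}|\operatorname{curl}b|.\tag{2}$$

### 2.2 Formulation of the Optimal Control Problem

With the control $u=(\dot z-b(z))/\varepsilon$, the Lagrangian is the running cost $\frac12(|u|^2+\nabla\cdot b)$ of [2]. The optimal value is
$$V(T)=\inf\{S(z):z(0)=x_0,\ z(T)=x_1\}.$$

Call a path or loop *simple* if it is piecewise $C^1$ and bi-Lipschitz on its interval or circle. By interpolating and rounding corners, it can be approximated in $H^1$ by simple polygonal ones and by simple smooth ones, with the same ends. A simple loop is *separating* if $x_0$ and $x_1$ lie in different components of its complement. Writing $P(\Gamma)$ for the period of a loop, define
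$$c=\inf_{\text{all loops}}\frac{S(\Gamma)}{P(\Gamma)},\qquad c_{\rm sep}=\inf_{\text{separating simple loops}}\frac{S(\Gamma)}{P(\Gamma)}.$$
Then $c\le c_{\rm sep}\le W_*$, because a separating loop can linger near any point for an arbitrarily long time.

The number $-c$ is Mañé's critical value, and it is classical that
$$V(T)=cT+O(1)\qquad(T\to\infty),\tag{3}$$
uniformly in the endpoints. For the lower bound, close a path by a segment. For the upper bound, repeat a loop of mean action at most $c+1/T$. Averaging over starting times gives a piece of duration $T-2$ with at most this mean, to which we attach two segments.

## 3 Reinforcement Learning Framework

### 3.1 Definition

- **Actor.** An actor is a Lipschitz map $A:\mathcal X\to\mathbb R^2$. Its closed-loop field is $v=b+\varepsilon A$. We freely use Kirszbraun's theorem [11]: a Lipschitz map from a subset of $\mathbb R^2$ to $\mathbb R^2$ extends to the plane with the same constant.
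- **Continuous value.** An *actor path* is a solution of $\dot z=v(z)$, $z(0)=x_0$, in $\mathcal X$. The value $V^{\rm act}(T)$ is the infimum of $S$ over actor paths with $z(T)=x_1$.
- **Transition dynamics and cost.** Put $h=T/N$. An *orbit* is a sequence in $\mathcal X$ with $s_0=x_0$ and $s_{n+1}=s_n+hv_n$, where $v_n=v(s_n)$. Its cost is $h\sum_{n<N}L(s_n,v_n)$, the accumulated running cost of TP-DDPG.
- **Discrete value.** The value $V_N(T,\Lambda)$ is the infimum of this cost over orbits with $s_N=x_1$ and $\operatorname{Lip}A\le\Lambda$.

These values require the target to be reached exactly. The terminal penalty of [2] is considered in Corollary 4.6.

### 3.2 Elementary Properties

**(P1) Shape of actor paths.** An actor path from $x_0$ to $x_1$ is $C^1$ with nonzero velocity. By uniqueness for ODEs, it is either simple, or consists of full turns of a simple loop followed by a simple path from $x_0$ to $x_1$. Conversely, the velocity of a smooth simple path extends to a Lipschitz field. Hence $V^{\rm act}(T)\le S(z)$ for every simple path from $x_0$ to $x_1$ of duration $T$.

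**(P2) Moving the endpoint.** Fix $\chi_0\in C_c^\infty(\mathcal X\setminus\{x_0\})$ equal to $1$ near $x_1$. If an actor path $z$ ends sufficiently close to $x_1$, then $x\mapsto x+\chi_0(x)(x_1-z(T))$ is a diffeomorphism of $\mathcal X$. It maps $z$ to an actor path ending at $x_1$, so
$$V^{\rm act}(T)\le S(z)+C|z(T)-x_1|\,(T+\|\dot z\|_2^2).\tag{4}$$
Neither $C$ nor the required closeness depends on $T$.

**(P3) Cost and action.** Fix $T$. If an orbit has bounded cost, its piecewise affine interpolant $y$ is bounded in $H^1$, and the cost equals $S(y)+O(h)$. This follows from $|\nabla_xL|\le C(1+|v|)$. If instead $s_n=y(nh)$ for some path with $|\dot y|\le C$, then Jensen's inequality bounds the cost by $S(y)+O(h)$.

## 4 Asymptotic Analysis

We first let $T\to\infty$ in continuous time, and then fix $T$ and let $N\to\infty$. Constants $C$ may change from line to line but do not depend on the parameter tending to infinity.

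| Notation | Meaning |
|---|---|
| $V$, $V^{\rm act}$, $V_N$ | Values for all paths, actor paths and Euler orbits |
| $c$, $c_{\rm sep}$ | Least mean action of all loops and of separating loops |
| $\Theta$, $\ell$ | Circulation and weighted length of a curve |
| $\sigma$ | The segment from $x_0$ to $x_1$ |
| $\Lambda$, $h$ | Lipschitz bound of the actor and time step |

### 4.1 Long Horizons

The following assumption is needed only for the bounded remainder.

**Assumption 4.1.** Either $c_{\rm sep}<W_*$, or $W$ attains its minimum over $\overline{\mathcal X}$ only at finitely many interior points, each with positive definite Hessian.

Call a continuous weight $\rho\ge0$ on $\overline{\mathcal X}$ *regular* if it is bounded above and below by positive multiples of $1$, or of $\operatorname{dist}(\cdot,Z)$ for a finite nonempty set $Z$. Put $\ell(\gamma)=\int_\gamma\rho\,|dx|$. The next two lemmas concern a regular weight such that
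$$|\Theta(\Gamma)|\le\ell(\Gamma)\quad\text{for every separating Jordan polygon }\Gamma.\tag{5}$$

Identify $\mathbb R^2$ with $\mathbb C$ and introduce the multivalued harmonic function
$$\phi(x)=\frac1{2\pi}\arg\frac{x-x_0}{x-x_1}$$
on the Riemann sphere without $x_0,x_1$. It takes values in $\frac12+\mathbb Z$ exactly on the interior of $\sigma$. A Jordan polygon missing $x_0,x_1$ is separating exactly when $\oint d\phi\ne0$. Otherwise we call it *neutral*.

A neutral polygon $\Gamma$ bounds a disc $D(\Gamma)$ in the sphere that contains neither point. Let $\operatorname{osc}\Gamma$ be the oscillation of a branch of $\phi$ on $\overline{D(\Gamma)}$. By the maximum principle, this equals the oscillation on $\Gamma$. A neutral polygon may violate (5), but only slightly if it spirals many times.

**Lemma 4.2.** *If $\Gamma$ is neutral and $\operatorname{osc}\Gamma\ge n$ for an integer $n\ge16$, then*
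$$|\Theta(\Gamma)|\le(1+Cn^{-2})\,\ell(\Gamma),$$
*where $C$ is independent of $\Gamma$ and $n$.*

*Proof.* See Appendix 1.

**Lemma 4.3.** *There is a constant $C$ such that every simple polygonal path $\gamma$ from $x_0$ to $x_1$ satisfies*
$$|\Theta(\gamma)|\le\ell(\gamma)+C.$$

*Proof.* See Appendix 2.

We can now state the first main result.

**Theorem 4.4 (Long-horizon law).** *For every smooth drift,*
$$\lim_{T\to\infty}\frac{V^{\rm act}(T)}T=c_{\rm sep}.$$
*Under Assumption 4.1,*
$$V^{\rm act}(T)-V(T)=(c_{\rm sep}-c)\,T+O(1).$$

**Remark 4.5.** A time-dependent control can visit the cheapest loop, circle it many times and leave. An actor can follow a loop many times along a tight spiral, but it enters on one side and leaves on the other. The theorem says that no more complicated simple path improves on this strategy to leading order. For gradient drifts, $\Theta$ vanishes on loops, so $c=c_{\rm sep}=W_*$. A linear loss therefore requires a nongradient drift.

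*Proof of Theorem 4.4.*

**Step 1. Reduction to weighted length.** For $k\le c_{\rm sep}$, take the Maupertuis weight $\rho=\varepsilon^{-1}\sqrt{2(W-k)}$. By (1) and the arithmetic–geometric mean inequality,
$$\int(L(z,\dot z)-k)\,dt\ge\ell(z)-\Theta(z).\tag{6}$$
For a polygon, the right side is the infimum of the left side over parametrizations: use the speed $\varepsilon^2(\rho+\delta)$ and let $\delta\downarrow0$. Applying this to both orientations of a separating polygon proves (5). The weight is regular if $k<c_{\rm sep}$. Under Assumption 4.1 it is also regular for $k=c_{\rm sep}$.

**Step 2. Lower bound.** For these values of $k$, Lemma 4.3, (6) and polygonal approximation give $\int(L-k)\,dt\ge-C_k$ on every simple path from $x_0$ to $x_1$.

By (P1), it remains to account for full turns of a $C^1$ simple loop through $x_0$ and $x_1$. Push this loop slightly to its left near $x_0$ and to its right near $x_1$. The resulting loops are separating and converge to it in $C^1$, so each turn has $\int(L-k)\,dt\ge0$. Thus $V^{\rm act}(T)\ge kT-C_k$.

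It now suffices to show that $V^{\rm act}(T)\le c_{\rm sep}T+C$ for large $T$.

**Step 3. Upper bound when $c_{\rm sep}=W_*$.** Choose $p\in\mathcal X$ off the line through $x_0,x_1$ with $W(p)\le W_*+1/T$. Move straight to $p$ in unit time. Spend time $T-2$ moving an arbitrarily short distance toward $x_1$, and finish in unit time. This simple path has action at most $W_*T+C$.

**Step 4. Upper bound when $c_{\rm sep}<W_*$.** Choose a smooth separating simple loop $\Gamma$ of period $P$ with mean action at most $c_{\rm sep}+1/T$. By (1) and (2),
$$\frac{\|\dot\Gamma\|_2^2}{2\varepsilon^2}+\Big(W_*-c_{\rm sep}-\frac1T\Big)P\le\Phi.$$
So $P$ and $\|\dot\Gamma\|_2$ are bounded for large $T$, and every partial turn has bounded action.

Let $\Gamma(t_0)$ and $\Gamma(t_1)$ be points of the loop nearest to $x_0$ and $x_1$. By periodicity, we can arrange $T-2-P\le t_1-t_0\le T-2$. Let $\nu$ be the unit normal pointing to the side of $x_0$. For small $\delta>0$, consider the spiral
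$$\Gamma(t)+\delta\,\frac{t_0+t_1-2t}{t_1-t_0}\,\nu(t),\qquad t_0\le t\le t_1.$$
Join its ends to $x_0$ and $x_1$ by straight segments, each traversed in half of the remaining time. The signed distance to $\Gamma$ is strictly monotone along the whole path, and neither corner is a cusp. Hence the path is simple. For small $\delta$ its action is at most $c_{\rm sep}T+C$.

Together with (P1) and (3), this proves the theorem. ∎

**Corollary 4.6 (Terminal penalty).** *Suppose $c<c_{\rm sep}$. There are $r,\lambda_1>0$ with the following property. For all large $T$ and $0\le\lambda\le\lambda_1T$, every actor path that minimizes*
$$S(z)+\lambda|z(T)-x_1|$$
*among actor paths, up to an error of $1$, ends at distance at least $r$ from $x_1$.*

For time-dependent controls, (3) shows that such approximate minimizers end within $C/\lambda$ of the target, uniformly for large $T$.

*Proof.* Fix $c<k<k'<c_{\rm sep}$ and use the weight associated with $k$. By (6), some polygonal loop in general position has $\ell-\Theta<0$. Cut it at its self-intersections into Jordan polygons. One of them also has $\ell-\Theta<0$, so there is a smooth simple loop missing $x_0$ with mean action below $k$.

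Spiralling toward this loop gives an actor path with action at most $kT+C$. For small $\lambda_1$ and large $T$, an approximate minimizer therefore has $S(z)\le k'T$, and hence $\|\dot z\|_2^2\le CT$. If it ended within $r$ of $x_1$, then (4) would give $V^{\rm act}(T)\le(k'+Cr)T$. For small $r$, this contradicts Theorem 4.4. ∎

For an equilibrium or periodic orbit $O\subset\overline{\mathcal X}$ of $\dot x=b(x)$, let $m(O)$ be the time average of $\frac12\nabla\cdot b$ on $O$. Then $c\le m(O)$ for every $\varepsilon$. If $O$ touches the boundary, this follows by contracting it slightly into $\mathcal X$.

**Corollary 4.7 (Small noise).** *Suppose $x_0,x_1$ are equilibria. As $\varepsilon\to0$, the rate $c_{\rm sep}$ converges to*
$$m_{\rm sep}=\inf\{m(O):O\text{ is an equilibrium or a separating periodic orbit}\}.$$

*Proof.* We have $c_{\rm sep}\le m_{\rm sep}$, since $W=m$ at equilibria and separating periodic orbits are competitors.

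Conversely, take $\varepsilon_n\to0$ and separating simple loops $\Gamma_n$ that are optimal up to $1/n$. Denote time averages by $\langle\cdot\rangle$. Then $\langle|\dot\Gamma_n-b|^2\rangle\to0$, and it suffices to show $\liminf\langle\frac12\nabla\cdot b\rangle\ge m_{\rm sep}$. We may pass to subsequences and assume that the periods $P_n$ converge in $[0,\infty]$.

If $P_n\to\infty$, Green's theorem gives $\langle b\cdot\dot\Gamma_n\rangle\to0$. If $P_n\to0$, subtracting the constant vector $b(\Gamma_n(0))$ gives the same conclusion. In both cases $\langle|b|^2\rangle\to0$, so every limit of the occupation measures is supported on equilibria.

Otherwise a subsequence converges uniformly to a periodic solution of $\dot x=b(x)$. If this solution is not constant, it misses $x_0,x_1$ and has different winding numbers about them. Its orbit is then separating. The required inequality follows in every case. ∎

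### 4.2 Many Time Steps

Fix $T$ and omit it from the notation. Call a smooth path $z$ from $x_0$ to $x_1$ *normal* if $\dot z\ne0$ and its only self-intersections are finitely many transversal double points
$$z(t_j)=z(t_j'),\qquad 0<t_j<t_j'<T,\qquad |\dot z(t_j)|=|\dot z(t_j')|.$$
Put
$$\Sigma(z)=\sum_j|\dot z(t_j)-\dot z(t_j')|^2.$$
Normal paths are dense in $H^1$: take a smooth path in general position and adjust its speed on short intervals. For an Euler–Lagrange solution, equality of the speeds is automatic, because $|\dot z|^2/(2\varepsilon^2)-W(z)$ is conserved.

**Assumption 4.8.** The action has a unique minimizer $z^*$ among paths from $x_0$ to $x_1$ in $\overline{\mathcal X}$. It lies in $\mathcal X$ and is normal with at least one double point. Its second variation is coercive on $H_0^1$.

When $\log N\ll\Lambda\ll N$, we write
$$K=\varepsilon\Lambda,\qquad \tau=\frac1K\log\frac1{Kh}.\tag{7}$$
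Then $h\ll1/K\ll\tau\ll1$.

**Lemma 4.9.** *Let $z$ be normal, $0<\delta<1$ and $\log N\ll\Lambda\ll N$. For large $N$, there is a path $y$ with the same ends such that $(y(nh))_{n\le N}$ is the orbit of an actor with $\operatorname{Lip}A\le\Lambda$, and*
$$|\dot y|\le C,\qquad \|y-z\|_\infty\le C\tau,\qquad \|\dot y-\dot z\|_2^2\le\frac{\Sigma(z)+o(1)}{1-\delta}\,\tau.$$

*Proof.* See Appendix 3.

**Theorem 4.10 (Logarithmic threshold and exact loss).** *Let $\Lambda=\Lambda_N\to\infty$.*

*(a) If $\limsup\varepsilon T\Lambda/\log N<1$, then $V_N(\Lambda)\to V^{\rm act}$.*

*(b) If $\Lambda/\log N\to\infty$, then $V_N(\Lambda)\to V$.*

*(c) Under Assumption 4.8, $V_N(\Lambda)\to V$ if and only if $\Lambda/\log N\to\infty$. Moreover, for $\log N\ll\Lambda\ll N$,*
$$V_N(\Lambda)-V\sim\frac{\log(N/\Lambda)}{2\varepsilon\Lambda}\sum_j|u^*(t_j)-u^*(t_j')|^2,\tag{8}$$
*where $u^*$ is the optimal control and the sum runs over the double points of $z^*$.*

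**Remark 4.11.** Jumping straight across an earlier part of the path would require $\Lambda$ of order $N$. A much smaller constant suffices. The two strands approach each other exponentially until they are less than one step apart, interleave their sample points, and separate on the opposite sides. They travel together for time about $2\tau$, and (8) is the cost of sharing a velocity for that long. The position within a step acts as a hidden variable, an idea related to the description of discretization as rapid periodic forcing by Fiedler and Scheurle [12].

**Remark 4.12.** The planar actor networks of [2], with kernel bound $\eta_M$, total variation bound $\gamma_M$ and Tanh output, have Lipschitz constant at most $\sqrt2\,\eta_M\gamma_M$. Our lower bounds apply to them at every width. Under Assumption 4.8, networks that reach the target can approach the optimal action as $N\to\infty$ only if $\eta_M\gamma_M/\log N\to\infty$.

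*Proof of Theorem 4.10.*

**Step 1. Proof of (a).** Let $z$ be an actor path ending at $x_1$, with field $v$ and flow $\varphi_t$. The field $(\varphi_h-\mathrm{id})/h$ has Lipschitz constant at most $(e^{h\operatorname{Lip}v}-1)/h$, which stays bounded. Its Euler orbit is $z(nh)$. By (P3), $\limsup V_N\le V^{\rm act}$.

Conversely, take orbits ending at $x_1$ with bounded cost and interpolants $y$. Put $K_1=\varepsilon\Lambda+\operatorname{Lip}b$. At least one $v_n$ is bounded, so $|v|\le CK_1$ on $\mathcal X$. Hence $|\dot y-v(y)|\le CK_1^2h$. By Gronwall's inequality, the solution of $\dot z=v(z)$, $z(0)=x_0$, in the plane satisfies
$$\|z-y\|_{W^{1,\infty}}\le CK_1^2h\,e^{K_1T}\longrightarrow0.$$
Since $\mathcal X$ is convex, a homothety about $x_0$ with ratio $1-o(1)$ takes $z$ to an actor path in $\mathcal X$. Now (4) and (P3) give $V^{\rm act}\le\liminf V_N$.

**Step 2. Proof of (b).** By (P3), $\liminf V_N\ge V$. For the upper bound, monotonicity in $\Lambda$ lets us assume $\Lambda\le\sqrt N$. Lemma 4.9 and (P3) give $\limsup V_N\le S(z)$ for every normal path, and such paths are dense.

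**Step 3. Upper bound in (8).** For $\xi\in H_0^1$, Taylor's formula and the Euler–Lagrange equation give
$$S(z^*+\xi)-V=Q(\xi)+O(\|\xi\|_\infty\|\dot\xi\|_2^2),\tag{9}$$
where
$$Q(\xi)=\frac{\|\dot\xi\|_2^2}{2\varepsilon^2}+\int_0^T(\xi\cdot M_1\dot\xi+\xi\cdot M_2\xi)\,dt$$
with bounded matrices $M_1(t),M_2(t)$. Apply Lemma 4.9 to $z^*$ and put $\xi=y-z^*$. The last integral is then $O(\tau^{3/2})$. Since $h=o(\tau)$ and $\delta$ is arbitrary,
$$\limsup\frac{V_N-V}{\tau}\le\frac{\Sigma(z^*)}{2\varepsilon^2}.\tag{10}$$

**Step 4. Bounds on nearly optimal orbits.** In Steps 4–6, replace $K$ in (7) by $K_1$. This changes $\tau$ by a factor $1+o(1)$ and ensures $\operatorname{Lip}v\le K$.

Take admissible orbits with cost at most $V_N+h$, let $y$ be their interpolants, and put $\xi=y-z^*$. Then $S(y)\le V+C\tau$. Compactness, lower semicontinuity and uniqueness of $z^*$ imply $\|\xi\|_\infty\to0$. Coercivity and (9) then give $\|\dot\xi\|_2^2\le C\tau$.

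Since $|v_{n+1}-v_n|\le Kh|v_n|$, the speed is at least $\frac14\max_n|v_n|$ on some interval of length $1/K$. Integrating $|\dot y|^2$ over this interval yields
$$\max_n|v_n|\le C\sqrt{K\tau}.\tag{11}$$

**Step 5. Crossing forces a common velocity.** A transversal intersection of two planar arcs persists under small uniform perturbations, because its local degree is nonzero. So, for each $j$, two segments of $y$ intersect, with indices $n,m$ such that $nh\to t_j$ and $mh\to t_j'$. By (11), $|s_n-s_m|\le Ch\sqrt{K\tau}$.

The Euler map changes distances by a factor between $1-Kh$ and $1+Kh$. Fix $0<\delta<1$ and recall that $Kh=e^{-K\tau}$. For all integers $i$ with $|i|h\le(1-\delta)\tau+h$,
$$|v_{n+i}-v_{m+i}|\le K(1-Kh)^{-|i|}|s_n-s_m|\le C\sqrt{K\tau}\,e^{-(\delta-o(1))K\tau}\longrightarrow0.$$
Consequently, uniformly for almost every $|\theta|\le(1-\delta)\tau$,
$$|\dot\xi(nh+\theta)|^2+|\dot\xi(mh+\theta)|^2\ge\tfrac12|\dot z^*(t_j)-\dot z^*(t_j')|^2-o(1).$$
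Let $E_N$ be the union of these time intervals over all $j$. They are disjoint for large $N$, so
$$|E_N|\to0,\qquad\int_{E_N}|\dot\xi|^2\ge\big((1-\delta)\Sigma(z^*)-o(1)\big)\tau.\tag{12}$$

**Step 6. Lower bound in (8).** The functions $\zeta=\xi/\sqrt\tau$ are bounded in $H_0^1$. Along any weakly convergent subsequence, with limit $\zeta_\infty$, the lower-order part of $Q$ converges. Therefore
$$Q(\zeta)=Q(\zeta_\infty)+\frac{\|\dot\zeta-\dot\zeta_\infty\|_2^2}{2\varepsilon^2}+o(1)\ge\frac1{2\varepsilon^2}\int_{E_N}|\dot\zeta|^2-o(1).$$
Here we used $Q(\zeta_\infty)\ge0$ and $\int_{E_N}|\dot\zeta_\infty|^2\to0$. Combining this with (9), (12) and (P3), and letting $\delta\downarrow0$, gives the lower bound matching (10). Since $\Sigma(z^*)=\varepsilon^2\sum_j|u^*(t_j)-u^*(t_j')|^2$, this proves (8).

**Step 7. Necessity in (c).** Suppose $\Lambda\le C\log N$ along a subsequence. For any $\kappa_N\to\infty$ with $\kappa_N\le\log N$, monotonicity and (8) give
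$$V_N(\Lambda)-V\ge V_N(\kappa_N\log N)-V\ge\frac1{C\kappa_N}$$
for large $N$ in that subsequence. Since $\kappa_N$ may diverge arbitrarily slowly, the left side cannot tend to zero. ∎

## 5 Examples

### 5.1 A Linear System with Rotation

Take $b(z)=(-\alpha+i\omega)z$ on $\mathbb C$, with $\alpha,\omega>0$. The substitution $z=e^{i\omega t}w$ turns the action into
$$\frac1{2\varepsilon^2}\int(|\dot w|^2+\alpha^2|w|^2)\,dt$$
plus a constant determined by the endpoints and $T$. Thus
$$z^*(t)=e^{i\omega t}\cosh\alpha t,\qquad |t|\le T/2,$$
is the unique minimizer between its ends, and its second variation is coercive.

Let $\mathcal X$ be a disc containing this path, and suppose $\omega T/2\pi>1$ is not an integer. The double points occur at $t=\pm j\pi/\omega$ and are transversal. Since $u^*=\alpha\varepsilon^{-1}e^{(\alpha+i\omega)t}$, formula (8) becomes
$$V_N(\Lambda)-V\sim\frac{2\alpha^2}{\varepsilon^3}\,\frac{\log(N/\Lambda)}{\Lambda}\sum_{1\le j<\omega T/2\pi}\sinh^2\frac{j\pi\alpha}{\omega}.$$

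### 5.2 The Maier–Stein System

Assumption 4.8 holds for suitable endpoints near any point $p\in\mathcal X$ where
$$\omega=\operatorname{curl}b(p)\ne0,\qquad g=\varepsilon^2\nabla W(p)\ne0.$$
To see this, write the Euler–Lagrange equation as
$$\ddot z=\operatorname{curl}b(z)\,\dot z^\perp+\varepsilon^2\nabla W(z),$$
where $\perp$ denotes counterclockwise rotation by a right angle. The solution with $z(0)=p$ and $\dot z(0)=-\delta^2\omega g^\perp/6$ satisfies
$$z(\delta\theta)=p+\tfrac12\delta^2\theta^2g+\tfrac16\omega\delta^3(\theta^3-\theta)g^\perp+O(\delta^4)$$
in $C^1([-2,2])$.

After rescaling the two coordinates, this converges in $C^1$ to a nodal cubic. Hence, for small $\delta$, the path is normal with exactly one double point. Also, for $\xi\in H_0^1$,
$$S(z+\xi)-S(z)\ge\frac{\|\dot\xi\|_2^2}{2\varepsilon^2}-C\big(\|\xi\|_2\|\dot\xi\|_2+\|\xi\|_2^2\big).$$
Since $\|\xi\|_2\le4\delta\|\dot\xi\|_2$, it is the unique minimizer for $T=4\delta$, with coercive second variation.

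The Maier–Stein drift used in [2] is $b=(x-x^3-\beta xy^2,\,-(1+x^2)y)$. Its curl is $2(\beta-1)xy$, and $W$ is a nonconstant polynomial. So for $\beta\ne1$, every nonempty open subset of $\mathcal X$ contains endpoints to which (8) applies for some horizon. We do not claim this for the particular pair $(\pm1,0)$.

### 5.3 A Bistable Oscillator

The last example has a linear loss between two stable equilibria. Put
$$H=\tfrac12y^2+\tfrac14x^4-\tfrac12x^2,\qquad q(H)=(H-1)(H-3),$$
$$b(x,y)=\big(y,\ x-x^3-y\,q(H)\big).$$
Let $\mathcal X$ be a disc containing $\{H\le3\}$, and take $x_0=(-1,0)$ and $x_1=(1,0)$. We have
$$\dot H=-y^2q(H),\qquad\nabla\cdot b=-q(H)-y^2q'(H).$$
The equilibria are the sinks $x_0,x_1$, with $m=-65/32$, and a saddle at the origin, with $m=-3/2$. Since $H$ is monotone along every trajectory, the only periodic orbits are $\{H=1\}$ and $\{H=3\}$. Each surrounds both sinks, so neither is separating. Corollary 4.7 gives $c_{\rm sep}\to-65/32$.

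On $\{H=3\}$, averaging $\frac d{dt}(xy)=y^2+x^2-x^4$ gives
$$3=\tfrac34\langle y^2\rangle-\tfrac14\langle x^2\rangle.$$
Hence this orbit has $m=-\langle y^2\rangle<-4$, and $c<-4$. By Theorem 4.4, for all sufficiently small $\varepsilon$,
$$\lim_{T\to\infty}\frac{V^{\rm act}(T)-V(T)}T>1.9.$$
By Corollary 4.6, for any fixed terminal weight $\lambda$, nearly optimal continuous-time actors end a fixed distance from $x_1$ once $T$ is large.

## 6 Conclusion

In the plane, the loss of a time-independent actor obeys two exact laws. At long horizons it is determined by the cheapest loop separating the two states. On a fine time grid it survives until the Lipschitz constant reaches order $\log N$. Beyond that order, each self-crossing of a nondegenerate optimal pathway contributes the explicit amount in (8). Giving the actor the time as an additional input removes the obstruction behind both laws.

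These results concern what actors can represent, not what training finds. The lower bounds hold for every subclass of Lipschitz actors, while the matching upper bounds place no restriction on network width or weights. We have not identified the limit of $V_N(\kappa\log N)$ for fixed $\kappa\ge1/(\varepsilon T)$.

## Appendix 1: Proof of Lemma 4.2

**Step 1. Points on successive turns.** Let $\psi$ be a branch of $\phi$ on $\Gamma$. Follow $\Gamma$ from a minimum of $\psi$ to a maximum. Let $p_1,\dots,p_n$ be the points where $n$ consecutive values in $\frac12+\mathbb Z$ are first reached. They lie on $\sigma$, and the arcs $\alpha_j$ from $p_j$ to $p_{j+1}$ do not overlap.

Let $r_j$ be the Euclidean length, and $d_j$ the weighted length, of the segment from $p_j$ to the nearer end of $\sigma$. On the open disc $B(p_j,r_j)$, a branch of $\phi$ is single-valued and constant along $\sigma$. Since $\psi(p_{j+1})\ne\psi(p_j)$, the arc $\alpha_j$ must leave this disc.

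**Step 2. The bound $d_j\le C\ell(\alpha_j)$.** This is immediate if $\rho$ is comparable to $1$. Otherwise, put $a=\operatorname{dist}(p_j,Z)$. Then $d_j\le Cr_j(a+r_j)$, while
$$\ell(\alpha_j)\ge\frac1C\int_0^{r_j}\min_{\zeta\in Z}\big|t-|\zeta-p_j|\big|\,dt.$$
The integrand is at least $r_j/(4|Z|)$ on a set of measure at least $r_j/2$. If $a\ge2r_j$, it is at least $a/2$ throughout. These two estimates prove the bound. Summing gives
$$\sum_{j<n}d_j\le C\ell(\Gamma).$$

**Step 3. A short chord.** At least $(n-1)/2$ of the points have $d_j\le C\ell(\Gamma)/n$, and at least $(n-1)/4$ of those have the same nearer end. Two of them are therefore joined by a subsegment of $\sigma$ of weighted length at most $C\ell(\Gamma)/n^2$.

The intersection of this subsegment with $\Gamma$ has finitely many components. The function $\psi$ is constant on each and takes different values on the first and last. Hence the gap between some two consecutive components is a chord $\beta$ that meets $\Gamma$ only at its ends, where the values of $\psi$ differ.

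**Step 4. Two separating polygons.** Close the two arcs of $\Gamma$ between these ends with $\beta$. This gives Jordan polygons $\Gamma_1,\Gamma_2$ with $\Theta(\Gamma)=\Theta(\Gamma_1)+\Theta(\Gamma_2)$. Since $d\phi=0$ along $\beta$, both have $\oint d\phi\ne0$, so both are separating. By (5),
$$|\Theta(\Gamma)|\le\ell(\Gamma)+2\ell(\beta)\le(1+Cn^{-2})\ell(\Gamma).\qquad∎$$

## Appendix 2: Proof of Lemma 4.3

**Step 1. Resolving the crossings.** After a small perturbation, $\gamma$ meets $\sigma$ only at its ends and at finitely many transversal crossings. Close $\gamma$ with the reverse of $\sigma$. In a small disc around each crossing, reconnect the strands without crossing, respecting their orientations. This is Seifert's smoothing, used in the same way in [10].

We obtain a finite family $\mathcal G$ of disjoint oriented Jordan polygons. For small enough discs,
$$\sum_{\mathcal G}\ell(\Gamma)\le\ell(\gamma)+C,\qquad\Big|\Theta(\gamma)-\sum_{\mathcal G}\Theta(\Gamma)\Big|\le C.\tag{13}$$
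At most two members pass through $x_0$ or $x_1$, and (2) bounds their circulation. The separating members satisfy (5). It remains to treat the neutral ones.

**Step 2. A bound on the winding number.** Let $w$ be the sum of the winding numbers of all members of $\mathcal G$. The function
$$\phi_\gamma(x)=-\frac1{2\pi}\operatorname{Im}\int_\gamma\frac{d\zeta}{\zeta-x}$$
is a continuous branch of $\phi$ on the complement of $\gamma$ in the sphere. The corresponding expression for $\sigma$ has absolute value at most $\frac12$, and the smoothing changes winding numbers by at most $2$. Thus
$$|w+\phi_\gamma|\le\tfrac52\quad\text{almost everywhere}.\tag{14}$$

Let $\Gamma\in\mathcal G$ be neutral, and let $w_\Gamma$ be the value of $w$ immediately outside $D(\Gamma)$. Since $\gamma$ is a simple arc, its complement is connected. So any $x\in D(\Gamma)\setminus\gamma$ can be joined to the exterior of $D(\Gamma)$ without meeting $\gamma$. Stop at the first point $x'$ on $\Gamma$.

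Along this route, $\phi_\gamma$ agrees with a branch of $\phi$ on $\overline{D(\Gamma)}$. Hence $|\phi_\gamma(x)-\phi_\gamma(x')|\le\operatorname{osc}\Gamma$. Applying (14) at $x$ and at exterior points tending to $x'$ gives
$$|w-w_\Gamma|\le\operatorname{osc}\Gamma+5\quad\text{almost everywhere on }D(\Gamma).\tag{15}$$

**Step 3. Polygons with bounded oscillation.** Let $\mathcal F_r$ consist of the neutral members with oscillation less than $r$. Their discs are nested or disjoint, since their boundaries are disjoint and all the discs omit $x_0$. Any member of $\mathcal G$ inside one of these discs also belongs to $\mathcal F_r$.

For a maximal disc $D(\Gamma)$ of this family, Green's theorem shows that the total circulation of $\Gamma$ and the members inside it is
$$\varepsilon^{-2}\int_{D(\Gamma)}(w-w_\Gamma)\operatorname{curl}b.$$
This remains valid if the disc contains $\infty$, because $b$ has compact support. The maximal discs are disjoint, so (15) yields
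$$\Big|\sum_{\mathcal F_r}\Theta(\Gamma)\Big|\le(r+5)\Phi.\tag{16}$$

**Step 4. Summation over scales.** For $i\ge4$, let $\Theta_i$ and $\ell_i$ be the total circulation and weighted length of $\mathcal F_{2^{i+1}}\setminus\mathcal F_{2^i}$. By (16) and Lemma 4.2,
$$|\Theta_i|\le C2^i,\qquad|\Theta_i|\le(1+C4^{-i})\ell_i.$$
If $\ell_i<|\Theta_i|$, these inequalities give $|\Theta_i|-\ell_i\le C4^{-i}\ell_i\le C2^{-i}$. Thus, in every case,
$$|\Theta_i|\le\ell_i+C2^{-i}.$$
The errors are summable, and $\mathcal F_{16}$ contributes at most $21\Phi$. Together with Step 1 and (13), this proves the lemma. ∎

## Appendix 3: Proof of Lemma 4.9

**Step 1. The crossing profile.** Put $\mu=(1-\delta)K$ and $a=1/(K\tau)$, so that $a\to0$. Let $F$ solve
$$F'=G(F),\qquad F(0)=0,\qquad G(f)=\min\{1,\mu(|f|+ah)\}.$$
Then $F$ is odd and increasing, and $F(\theta)=ah(e^{\mu\theta}-1)$ for $0\le\theta\le\theta_*$, where
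$$\theta_*=\frac1\mu\log\frac1{\mu ah}=\frac{1+o(1)}{1-\delta}\,\tau.$$
Moreover, $0<F'\le1$, $F'=1$ for $|\theta|\ge\theta_*$, and $|F(\theta)-\theta|\le\theta_*$.

Define $G_h$ by $F(\theta+h)-F(\theta)=hG_h(F(\theta))$. Since $G$ is $\mu$-Lipschitz, $G_h$ is Lipschitz with constant
$$\mu'=\frac{e^{\mu h}-1}{h}=(1+o(1))\mu.$$
As $G_h(0)=\mu'ah$, we also have
$$0\le G_h(f)\le\mu'(|f|+ah).\tag{17}$$

**Step 2. Modifying the path.** At a double point $p=z(t_j)=z(t_j')$, write the two velocities as $e+e'$ and $e-e'$. The vectors $e,e'$ are nonzero by transversality and orthogonal by equality of the speeds.

Choose $t_+\in h\mathbb Z$ within $h$ of $t_j$, and $t_-\in h(\mathbb Z+\frac12)$ within $h$ of $t_j'$. Put $r=\sqrt\tau$. Fix a smooth cutoff $\chi$ supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. For $|\theta|\le r$, set
$$y(t_\pm+\theta)=z(t_\pm+\theta)+\chi(\theta/r)\big[p+\theta e\pm F(\theta)e'-z(t_\pm+\theta)\big].$$
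Do this at every double point, and put $y=z$ elsewhere.

The bracket is $O(\tau)$ and its derivative is $\pm(F'-1)e'+O(r)$. Its second derivative is bounded for $|\theta|>\theta_*$. Therefore, on each window,
$$y-z=O(\tau),\qquad\dot y-\dot z=\pm(F'-1)e'+O(r).$$
The two windows of a double point contribute at most $4\theta_*|e'|^2+O(\tau^{3/2})$ to $\|\dot y-\dot z\|_2^2$. Since $2e'=\dot z(t_j)-\dot z(t_j')$, all three estimates of the lemma follow, and $y$ lies in $\mathcal X$ for large $N$. Outside the cores $|\theta|\le\theta_*$, we also have $|\ddot y|\le C$ and $|\dot y|\ge1/C$.

**Step 3. Reduction to nearby samples.** Put $s_n=y(nh)$ and $v_n=(s_{n+1}-s_n)/h$. We claim that, for large $N$,
$$|v_n-v_m|\le(1-\delta/2)K|s_n-s_m|\qquad(0\le n,m<N).\tag{18}$$
The velocities are bounded, so it suffices to consider pairs with $|s_n-s_m|\le C/K$. For such a pair, $|z(nh)-z(mh)|\le C\tau$. Since $z$ is normal, either $|n-m|h\le C\tau$, or the two times lie within $C\tau$ of $t_j$ and $t_j'$, in some order, for some $j$.

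**Step 4. Samples on the same strand.** Suppose $|n-m|h\le C\tau$. If one of the times is within $r/3$ of a window centre, both steps lie where $\chi=1$. The velocity at parameter $\theta$ is then $e\pm G_h(F(\theta))e'$. Orthogonality of $e,e'$ gives $|v_n-v_m|\le\mu'|s_n-s_m|$.

Otherwise the two steps and the interval between them avoid the cores. Then
$$|v_n-v_m|\le C|n-m|h\le C'|s_n-s_m|.$$
Both estimates imply (18) for large $N$.

**Step 5. Samples on different strands.** Write $nh=t_++\theta$ and $mh=t_-+\theta'$. Both steps lie where $\chi=1$, so
$$s_n-s_m=(\theta-\theta')e+\big(F(\theta)+F(\theta')\big)e'.$$
The choice of $t_\pm$ ensures $|\theta-\theta'|\ge h/2$, and hence $|s_n-s_m|\ge h|e|/2$. By (17),
$$|v_n-v_m|\le\mu'|e'|\big(|F(\theta)|+|F(\theta')|+2ah\big).$$
If $\theta\theta'\ge0$, then $|F(\theta)|+|F(\theta')|=|F(\theta)+F(\theta')|$. If $\theta\theta'<0$, then $|\theta|+|\theta'|=|\theta-\theta'|\le C/K$, so $|F(\theta)|+|F(\theta')|\le Cah$. In both cases,
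$$|v_n-v_m|\le\mu'(1+Ca)|s_n-s_m|.$$
Since $a\to0$, this proves (18).

**Step 6. The actor.** By (18) and Kirszbraun's theorem, the assignment $s_n\mapsto v_n$ extends to a field $v$ with Lipschitz constant at most $(1-\delta/2)K$. The actor $A=(v-b)/\varepsilon$ generates the orbit $(s_n)$, and for large $N$,
$$\operatorname{Lip}A\le(1-\delta/2)\Lambda+\varepsilon^{-1}\operatorname{Lip}b\le\Lambda.\qquad∎$$
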